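# Fractional-order Hessians and Hölder tilt-stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper lower semicontinuous function on $\mathbb R^n$, let $\bar x$ be a local minimizer of $f$, and let $q\ge 2$ be real. We construct a set-valued $q$-order Hessian of $f$ at $\bar x$. We prove that $\bar x$ is a stable $q$-order (weak) sharp minimizer if and only if this Hessian is positive definite, and also if and only if it is nonsingular. Convexity, prox-regularity and isolation of the minimizer are not assumed. For prox-regular, subdifferentially continuous functions that are definable in an o-minimal structure, we characterize the same property through Mordukhovich's generalized Hessian: every small box of size $r\times r^{q-1}$ centered on the graph of $\partial f$ near $(\bar x,0)$ must contain one point of the graph at which that Hessian is at least $cr^{q-2}$. These results extend the Poliquin–Rockafellar criterion to every order $q\ge2$ in finite dimensions.

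*MSC:* 90C31, 49K40, 49J52

*Keywords:* Stable Hölder weak sharp minimizer; Hölder tilt-stable minimizer; Generalized Hessian; Proximal mapping

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\bar x\in\operatorname{dom}f$. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. For $v\in\mathbb R^n$ and $\rho>0$, put
$$f_v:=f-\langle v,\cdot\rangle,\qquad S_\rho(v):=\operatorname{argmin}\{f_v(x):x\in B[\bar x,\rho]\}.$$
Let $q>1$ and $p:=1/(q-1)$. Following Zheng and Ng [18,19], we call $\bar x$ a *stable $q$-order sharp minimizer* of $f$ if there are $\rho,\delta,\kappa>0$ and points $x_v\in B(\bar x,\rho)$, with $x_0=\bar x$, such that
$$\kappa\|x-x_v\|^q\le f_v(x)-f_v(x_v)\quad\forall (x,v)\in B(\bar x,\rho)\times B(0,\delta).\tag{1.1}$$
It is a *stable $q$-order weak sharp minimizer* if, for some $\rho,\delta,\kappa>0$, one has $\bar x\in S_\rho(0)$ and
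$$\kappa\, d(x,S_\rho(v))^q\le f_v(x)-\min_{B[\bar x,\rho]}f_v\quad\forall (x,v)\in B(\bar x,\rho)\times B(0,\delta).\tag{1.2}$$
It is a *tilt-stable $p$-order minimizer* if, for some $\rho,\delta,L>0$, there is a selection $M$ of $S_\rho$ with $M(0)=\bar x$ and
$$\|M(u)-M(v)\|\le L\|u-v\|^p\quad\forall u,v\in B(0,\delta).\tag{1.3}$$

The case $q=2$ is well understood. When $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$, the results of Poliquin and Rockafellar [14] and Drusvyatskiy and Lewis [5] give the equivalence of the following statements:

(a) the generalized Hessian $\partial^2f(\bar x,0)$ is positive definite;

(b) $\bar x$ is a stable 2-order sharp minimizer;

(c) $\bar x$ is a tilt-stable 1-order minimizer.

Later criteria for $q=2$ use graphical derivatives [2], subspace-containing derivatives [8] and quadratic bundles [10].

Zheng and Ng proved that (1.1), (1.2) and (1.3) describe the same points for every $q$. They also pointed out [19, Section 1] that (a) is left without an analogue when $q\neq2$, for want of a subdifferential of fractional order. Our purpose is to supply this analogue. If $q<2$, then $p>1$ and (1.3) forces $M$ to be constant. We therefore assume throughout that $q\ge2$.

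A natural first attempt is to divide Hessians by a power of $\|x-\bar x\|$ or $\|v\|$ before passing to the limit. Weights of this kind give sufficient conditions for Hölder metric subregularity [11]. Example 4.3 below shows that they cannot characterize (1.1). Stability depends on the length over which the curvature stays small, so a scale $r$ has to enter the construction. A displacement of size $r$ should be compared with a tilt of size $r^{q-1}$, and the two have equal weight in $x+\gamma v$ when
$$\gamma=r^{2-q}.\tag{1.4}$$
Whenever $r$ and $\gamma$ occur together below, they are related by (1.4).

Let $\bar x$ be a local minimizer of $f$. Fix $\rho>0$ with $\bar x\in S_\rho(0)$. If $\bar x$ is a strict local minimizer, take $\rho$ so small that $S_\rho(0)=\{\bar x\}$. The proximal mapping
$$P_\gamma(y):=\operatorname{argmin}\Big\{f(x)+\frac{\|x-y\|^2}{2\gamma}:x\in B[\bar x,\rho]\Big\}$$
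is single-valued almost everywhere. The linear part of its least-squares affine approximation on $B(y,r)$ is the matrix
$$J_r(y):=\frac{n+2}{r\operatorname{vol}B(0,1)}\int_{B(0,1)}P_\gamma(y+r\xi)\,\xi^{\top}d\xi.\tag{1.5}$$

**Definition 1.1.** The *$q$-order Hessian* of $f$ at $\bar x$ is the multifunction $\partial^{[q]}f(\bar x):\mathbb R^n\rightrightarrows\mathbb R^n$ such that $z\in\partial^{[q]}f(\bar x)(w)$ if and only if there are $r_k\downarrow0$ and $y_k,h_k\in\mathbb R^n$ with
$$r_k^{q-2}(y_k-\bar x)\to0,\qquad J_{r_k}(y_k)h_k\to w,\qquad h_k-J_{r_k}(y_k)h_k\to z.$$
It is *positive definite* if $\langle z,w\rangle>0$ for all such pairs with $w\ne0$. It is *nonsingular* if $0\in\partial^{[q]}f(\bar x)(w)$ implies $w=0$.

The ingredients of this definition are classical. Affine approximation at all scales is a standard way to measure fractional smoothness [3], limits of mollified derivatives appear in [7], and limits of tangent subspaces of $\operatorname{gph}\partial f$ are used in [8]. What we add is the coupling (1.4) between the proximal parameter and the radius of averaging.

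Section 2 collects the tools we need. In Section 3, we prove that at every local minimizer of a proper lower semicontinuous function, (1.1) is equivalent both to positive definiteness and to nonsingularity of $\partial^{[q]}f(\bar x)$. In Section 4, we consider prox-regular, subdifferentially continuous functions at a stationary point. We first characterize (1.1) by semidefiniteness together with a volume estimate. For definable functions we then obtain a characterization that involves only the ordinary generalized Hessian. All the new results are finite-dimensional, and they determine the order of stability but not its exact modulus.

## 2. Preliminaries

We write $\partial f$ for the limiting subdifferential and $N$ for the limiting normal cone. For prox-regularity and subdifferential continuity, see [16, Chapter 13]. Mordukhovich's generalized Hessian and its lower bound are
$$\partial^2f(x,v)(w):=\{z:(z,-w)\in N(\operatorname{gph}\partial f,(x,v))\},$$
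$$\lambda_f(x,v):=\inf\{\langle z,w\rangle:\|w\|=1,\ z\in\partial^2f(x,v)(w)\},$$
where $\inf\emptyset=+\infty$. For a $C^2$ function, $\lambda_f$ is the least eigenvalue of the Hessian.

**Lemma 2.1** ([19, Theorem 4.3]). *For a local minimizer $\bar x$ of $f$, the three properties defined by (1.1), (1.2) and (1.3) are equivalent.*

Given $\rho$, let $g$ equal $f$ on $B[\bar x,\rho]$ and $+\infty$ elsewhere. The conjugate $g^*$ is finite, and $\emptyset\ne S_\rho(v)\subset\partial g^*(v)$ for all $v$. Completing the square shows that
$$x\in S_\rho(v)\ \Longrightarrow\ P_\gamma(x+\gamma v)=\{x\}.\tag{2.1}$$
If $S_\rho(0)=\{\bar x\}$, compactness and lower semicontinuity give
$$x_k\in B[\bar x,\rho],\ f(x_k)\to f(\bar x)\ \Longrightarrow\ x_k\to\bar x.\tag{2.2}$$
In that case $S_\rho(v)$ shrinks to $\{\bar x\}$ as $v\to0$.

**Lemma 2.2.** *Let $\bar x$ be a stable $q$-order sharp minimizer and let $S_\rho(0)=\{\bar x\}$. Then there are $\delta,L>0$ and a mapping $M$ satisfying (1.3) such that $S_\rho(v)=\partial g^*(v)=\{M(v)\}$ for $\|v\|<\delta$. Moreover, for every $\gamma>0$ and $y\in B(\bar x,\gamma\delta)$ there is $u$ with*
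$$y=M(u)+\gamma u,\qquad\|u\|\le\|y-\bar x\|/\gamma.\tag{2.3}$$

**Proof.** Let $x_v$ be as in (1.1), where the radius may differ from $\rho$. Adding the inequalities for $u$ and $v$ gives $2\kappa\|x_u-x_v\|^q\le\langle u-v,x_u-x_v\rangle$. Thus $M(v):=x_v$ satisfies (1.3). For small $v$, both $x_v$ and $S_\rho(v)$ are close to $\bar x$, so (1.1) yields $S_\rho(v)=\{x_v\}$. Since $M$ is a continuous selection of $\partial g^*$ near $0$, the function $g^*$ is differentiable there.

Now let $u$ minimize $g^*+\frac\gamma2\|\cdot\|^2-\langle y,\cdot\rangle$. Then $y-\gamma u\in\partial g^*(u)$. As $\bar x\in\partial g^*(0)$, monotonicity gives $\gamma\|u\|^2\le\langle y-\bar x,u\rangle$, and (2.3) follows. □

The next lemma is due to Poliquin and Rockafellar [13]; see also [16, Proposition 13.37].

**Lemma 2.3.** *Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$. For sufficiently small $\mu>0$, the function*
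$$e(y):=\min_{x\in B[\bar x,1]}\Big\{f(x)+\frac{\|x-y\|^2}{2\mu}\Big\}$$
*has a Lipschitz gradient near $\bar x$. The mapping $\pi(x,v):=x+\mu v$ is a homeomorphism from a neighborhood of $(\bar x,0)$ in $\operatorname{gph}\partial f$ onto a neighborhood of $\bar x$, and on the former neighborhood*
$$\nabla e(x+\mu v)=v,\qquad e(x+\mu v)=f(x)+\tfrac\mu2\|v\|^2.$$

**Lemma 2.4.** *Let $\gamma>0$. Suppose that, near $(x,v)$, the graph of $\partial f$ is parametrized by $y\mapsto(y-\gamma F(y),F(y))$ with $F$ Lipschitz. If $F$ has a symmetric derivative $H$ at $x+\gamma v$, then*
$$Hh\in\partial^2f(x,v)(h-\gamma Hh)\quad\forall h\in\mathbb R^n.$$
*If $F$ is $C^1$ near $x+\gamma v$, these pairs form the whole graph of $\partial^2f(x,v)$.*

**Proof.** The parametrization is bi-Lipschitz, so the tangent cone to the graph is the subspace $\{(k-\gamma Hk,Hk):k\in\mathbb R^n\}$. Its orthogonal complement is $\{(Hh,-(h-\gamma Hh)):h\in\mathbb R^n\}$. This is the regular normal cone. It is contained in the limiting normal cone, with equality for a $C^1$ manifold. □

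"Definable" refers to a fixed o-minimal structure on the real field [4]. Semialgebraic sets and globally subanalytic sets are the main examples. We use three standard facts. A dense definable subset of a ball has full measure in it. A definable mapping on an open set is $C^1$ on an open subset of full measure. The members of a definable family have a uniformly bounded number of connected components.

The following lemma is a form of Vitushkin's entropy estimate (cf. [17]).

**Lemma 2.5.** *For every definable family $\mathcal G$ of subsets of $\mathbb R^n$ there is $\varepsilon\in(0,1)$ with the following property. If $G\in\mathcal G$, if $C$ is a closed cube of side $s$, and if $d(y,G)\le\varepsilon s$ for all $y\in C$, then $\operatorname{vol}(G\cap C)\ge s^n/2$.*

**Proof.** Let $K$ bound the number of components of $A\cap G$ and of $A\setminus G$, for all $G\in\mathcal G$ and all affine subspaces $A$. Divide $C$ into $m^n$ equal closed cubes. Call a face of one of these cubes *mixed* if it meets both $G$ and its complement. Each mixed cube has a minimal mixed face $E$, possibly the cube itself, of some dimension $k\ge1$. Let $A$ be the affine hull of $E$.

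If $k=1$, then $E$ contains one of the at most $2K$ boundary points of $A\cap G$ in $A$. If $k\ge2$, no facet of $E$ is mixed, so the connected relative boundary of $E$ lies entirely in $G$ or entirely outside $G$. The relative interior of $E$ then contains a component of $A\setminus G$ or of $A\cap G$. In both cases, at most $4K$ minimal mixed faces have affine hull $A$.

There are at most $2^n(m+1)^{n-1}$ possible subspaces $A$, and each face belongs to at most $2^n$ cubes. Hence at most $4^{n+1}K(m+1)^{n-1}$ cubes are mixed. Choose $m$ so that this number is at most $m^n/2$, and put $\varepsilon:=1/(3m)$. Every small cube then meets $G$, so every unmixed one is contained in $G$. □

## 3. The $q$-order Hessian and stable Hölder minimizers

In this section $\bar x$ is a local minimizer, $\rho$ is chosen as for Definition 1.1, and we normalize $f(\bar x)=0$. Every $x\in P_\gamma(y)$ satisfies
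$$0\le f(x)\le\frac{\|\bar x-y\|^2-\|x-y\|^2}{2\gamma}\le\frac{\rho\|y-\bar x\|}{\gamma}.\tag{3.1}$$
If $\bar x$ is a strict local minimizer, (2.2) and (3.1) show that the proximal points used in Definition 1.1 converge to $\bar x$. In that case $\partial^{[q]}f(\bar x)$ does not depend on the choice of $\rho$. Otherwise, Theorem 3.1 will show that it is singular for every choice.

The function
$$\Psi_\gamma(y):=\max_x\big\{\langle x,y\rangle-\tfrac12\|x\|^2-\gamma g(x)\big\}$$
is finite and jointly convex in $(y,\gamma)\in\mathbb R^n\times(0,\infty)$, and $\emptyset\neq P_\gamma(y)\subset\partial\Psi_\gamma(y)\subset B[\bar x,\rho]$. Thus $P_\gamma=\nabla\Psi_\gamma$ almost everywhere. Introduce the probability density
$$\omega(\xi):=\frac{n+2}{2\operatorname{vol}B(0,1)}\max\{1-\|\xi\|^2,0\}.$$
For a function or mapping $F$, write $F^r(y):=\int F(y+r\xi)\omega(\xi)\,d\xi$.

**Lemma 3.1.** *The matrix $J_r(y)$ is continuous in $(y,r)$ and equals $\nabla^2\Psi_\gamma^r(y)$. In particular, it is symmetric and positive semidefinite. If $J_r\preceq I$ on $B[y,2r]$, then*
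$$\|x-\nabla\Psi_\gamma^r(y)\|\le2r\quad\forall x\in P_\gamma(y).\tag{3.2}$$

**Proof.** Let $(y_k,r_k)\to(y,r)$. Whenever $\Psi_\gamma$ is differentiable at $y+r\xi$, the subgradients of $\Psi_{\gamma_k}$ at $y_k+r_k\xi$ converge to its gradient. Dominated convergence in (1.5) gives the continuity of $J$.

Next, $\nabla\Psi_\gamma^r=P_\gamma^r$. Since $\omega$ is Lipschitz, the weak derivative of $P_\gamma^r$ is
$$-\frac1r\int P_\gamma(y+r\xi)\nabla\omega(\xi)^\top d\xi=J_r(y).$$
Hence the convex function $\Psi_\gamma^r$ is $C^2$, with Hessian $J_r$.

To prove (3.2), subtract from $\Psi_\gamma$ the affine function tangent to $\Psi_\gamma^r$ at $y$, and call the result $\Psi$. Then $\Psi^r(y)=0$. By Jensen's inequality and the bound on $J_r$,
$$\Psi\le\Psi^r\le2r^2\quad\text{on }B[y,2r].$$
For $\|\xi\|\le1$, convexity gives $\Psi(y+r\xi)\le\frac12\Psi(y)+r^2$. Integrating against $\omega$, we obtain $\Psi(y)\ge-2r^2$. Every $z\in\partial\Psi(y)$ therefore satisfies $-2r^2+2r\|z\|\le2r^2$, which proves (3.2). □

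**Lemma 3.2.** *Suppose that $P_\gamma$ is single-valued on $B[y,r]$ and that $Q:=\mathrm{id}-P_\gamma$ satisfies*
$$\langle P_\gamma(y'')-P_\gamma(y'),Q(y'')-Q(y')\rangle\ge0\quad\forall y',y''\in B[y,r].\tag{3.3}$$
*Then for each unit vector $h$ there are $y',y''\in B[y,r]$ with $y''-y'=rh$ and*
$$\|Q(y'')-Q(y')\|^2\le C_nr^2\langle(I-J_r(y))h,h\rangle,$$
*where $C_n$ depends only on $n$.*

**Proof.** By (3.3), $\langle Q(y'')-Q(y'),y''-y'\rangle\ge\|Q(y'')-Q(y')\|^2$. So $Q$ is monotone and 1-Lipschitz, and
$$\langle(I-J_r(y))h,h\rangle=\int\langle DQ(y+r\xi)h,h\rangle\,\omega(\xi)\,d\xi$$
with a nonnegative integrand. Let $D:=h^\perp\cap B[0,\frac12]$. On the cylinder $D+[-\frac12,\frac12]h$ we have $\omega\ge\omega(0)/2$. Integrating first in the direction $h$, we find that the integral is at least
$$\frac{\omega(0)}{2r^2}\int_D\big\|Q(y+r\zeta+\tfrac r2h)-Q(y+r\zeta-\tfrac r2h)\big\|^2d\zeta,$$
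where $d\zeta$ is the unit point mass if $n=1$. It remains to choose $\zeta\in D$ minimizing this integrand. □

For $\delta\in(0,1)$, put
$$\Omega_\delta:=\{(y,r):0<r<\delta,\ \|y-\bar x\|<\delta r^{2-q}\}.$$
This set is connected, and $\gamma\ge1$ on it.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, let $\bar x\in\operatorname{dom}f$ be a local minimizer, and let $q\ge2$ and $p=1/(q-1)$. Then the following statements are equivalent:*

(i) *$\partial^{[q]}f(\bar x)$ is positive definite.*

(ii) *$\partial^{[q]}f(\bar x)$ is nonsingular.*

(iii) *There are $c,\delta\in(0,1)$ such that $J_r(y)\preceq(1-c)I$ for all $(y,r)\in\Omega_\delta$.*

(iv) *$\bar x$ is a stable $q$-order weak sharp minimizer of $f$.*

(v) *$\bar x$ is a stable $q$-order sharp minimizer of $f$.*

(vi) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$.*

**Proof.** Statements (iv), (v) and (vi) are equivalent by Lemma 2.1, and (i)⇒(ii) is clear. If $0\preceq J\preceq(1-c)I$, then $\langle h-Jh,Jh\rangle\ge c\|Jh\|^2$ for all $h$. Passing to the limit gives (iii)⇒(i).

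(ii)⇒(iii). There are $c,\delta\in(0,1)$ such that
$$J_r(y)\text{ has no eigenvalue in }[1-c,1+c]\quad\forall(y,r)\in\Omega_\delta.\tag{3.4}$$
Otherwise we could find $(y_k,r_k)\in\Omega_{1/k}$ and unit eigenvectors of $J_{r_k}(y_k)$ whose eigenvalues tend to $1$. A cluster point $w$ of these vectors would satisfy $0\in\partial^{[q]}f(\bar x)(w)$.

By (3.4) and Lemma 3.1, the number of eigenvalues larger than $1$ is constant on the connected set $\Omega_\delta$. It suffices to find one point at which this number is zero. Fix $r<\delta\sqrt c$ and put
$$\varphi(y):=\tfrac12\|y\|^2-\Psi_\gamma(y)=\min_x\big\{\gamma g(x)+\tfrac12\|x-y\|^2\big\}.$$
Since $\bar x$ minimizes $g$, we have $0\le\varphi\le\frac12\|\cdot-\bar x\|^2$. Thus $\varphi^r\ge0$, $\varphi^r(\bar x)\le r^2/2$ and $\nabla^2\varphi^r=I-J_r$. The function $\varphi^r+\frac c2\|\cdot-\bar x\|^2$ attains its minimum at some $y_0$, and $\|y_0-\bar x\|\le r/\sqrt c<\delta$. Hence $(y_0,r)\in\Omega_\delta$. The second-order necessary condition at $y_0$ gives $J_r(y_0)\preceq(1+c)I$. By (3.4), all eigenvalues of $J_r(y_0)$ are less than $1-c$.

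(iii)⇒(vi). Let $x\in S_\rho(v)$ and $x'\in S_\rho(v')$, where $x,x'\in B(\bar x,\delta/4)$ and $v,v'\in B(0,\delta/4)$. For $0<r<\delta/4$, put $y:=x+\gamma v$ and $y':=x'+\gamma v'$. The balls $B[y,2r]$ and $B[y',2r]$ lie in $B(\bar x,\gamma\delta)$, on which $\nabla\Psi_\gamma^r$ is $(1-c)$-Lipschitz. By (2.1) and (3.2),
$$\|x-x'\|\le(1-c)\|y-y'\|+4r,$$
and therefore
$$c\|x-x'\|\le r^{2-q}\|v-v'\|+4r\quad\forall r\in(0,\delta/4).\tag{3.5}$$
If $v=v'$, letting $r\to0$ gives $x=x'$. In particular, $\bar x$ is a strict local minimizer, so $S_\rho(0)=\{\bar x\}$ by the choice of $\rho$. It follows that $S_\rho(v)\subset B(\bar x,\delta/4)$ for small $v$, and so $S_\rho(v)$ is a singleton $\{M(v)\}$. Taking $r=\|v-v'\|^p$ in (3.5), we obtain (1.3) near $0$ with $L=5/c$.

(v)⇒(iii). Here $\bar x$ is a strict local minimizer, so Lemma 2.2 applies. Take $\delta<1$, $L$ and $M$ as in that lemma. By (2.1) and (2.3), on $B(\bar x,\gamma\delta)$ we have
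$$P_\gamma(M(u)+\gamma u)=M(u),\qquad Q(M(u)+\gamma u)=\gamma u.$$
Since $M$ is monotone, (3.3) holds on this ball.

Let $(y,r)\in\Omega_{\delta/2}$ and $\|h\|=1$. Take $y',y''$ from Lemma 3.2 and put $a:=\|Q(y'')-Q(y')\|/r$. By (1.3) and the identity $(r/\gamma)^p=r$,
$$r=\|y''-y'\|\le ar+L(ar/\gamma)^p=(a+La^p)\,r.$$
Thus $a\ge a_0$ for some $a_0>0$ depending only on $L$ and $p$. Lemma 3.2 now gives $I-J_r(y)\succeq(a_0^2/C_n)I$ on $\Omega_{\delta/2}$. □

**Remark.** For Mordukhovich's generalized Hessian, nonsingularity expresses metric regularity of $\partial f$. Metric regularity of a subdifferential at a minimizer does not imply stability in general, as the last example of [19] shows. That it does so for prox-regular, subdifferentially continuous functions is Conjecture 4.7 of [6]; see [12] for the definable case. The implication (ii)⇒(vi) concerns a different derivative and does not settle that conjecture.

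We next compare Definition 1.1 with ordinary derivatives.

**Proposition 3.1.** *Let $\bar x$ be a local minimizer of $f$.*

(i) *If $f$ is $C^2$ near $\bar x$, then $\partial^{[2]}f(\bar x)(w)=\{\nabla^2f(\bar x)w\}$ for all $w$.*

(ii) *Suppose that $f$ is convex and $C^m$ on a neighborhood of $B[\bar x,\rho]$, that $\bar x$ is a strict minimizer, and that $2\le q\le m$. Then*
$$0\in\partial^{[q]}f(\bar x)(w)\iff f^{(j)}(\bar x)(w^j)=0\ \text{ for all integers }j\in[2,q].$$

**Proof.** (i) Here $\gamma=1$. By (3.1), $\|x-y\|\le\|\bar x-y\|$ for $x\in P_1(y)$. Hence, near $\bar x$, the mapping $P_1$ is the $C^1$ local inverse of $\mathrm{id}+\nabla f$. So $J_{r_k}(y_k)\to(I+\nabla^2f(\bar x))^{-1}$, which gives the formula.

(ii) As $g$ is convex, (3.3) holds everywhere and $0\preceq J_r\preceq I$. We may assume that $\|w\|=1$. Then $0\in\partial^{[q]}f(\bar x)(w)$ if and only if
$$\langle(I-J_{r_k}(y_k))w,w\rangle\to0\tag{3.6}$$
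for some $r_k\downarrow0$ and $y_k$ with $r_k^{q-2}(y_k-\bar x)\to0$.

Suppose that the listed derivatives vanish, so that $f(\bar x+tw)=o(t^q)$ as $t\downarrow0$. Fix $R>0$ and let $y:=\bar x+Rrw$. Then $\frac12\|Q(y)\|^2\le\gamma f(y)=o(r^2)$. Also $Q(\bar x)=0$ and $\|Q^r-Q\|\le r$. For small $r$ we get $\langle Q^r(y)-Q^r(\bar x),w\rangle\le3r$. By the mean value theorem, $\langle(I-J_r)w,w\rangle\le3/R$ somewhere on $[\bar x,y]$. Letting $R\to\infty$, with $r$ so small that $Rr\to0$, gives (3.6).

Conversely, assume (3.6). Lemma 3.2 provides proximal points $x_k$ and $x_k+d_k$, which tend to $\bar x$ by (3.1), such that
$$d_k/r_k\to w,\qquad\nabla f(x_k+d_k)-\nabla f(x_k)=o(r_k^{q-1}).$$
By convexity, $f(x_k+td_k)-f(x_k)-t\langle\nabla f(x_k),d_k\rangle=o(r_k^q)$ uniformly in $t\in[0,1]$. By Taylor's formula, the same estimate holds for the polynomial $\sum_{2\le j\le q}t^jf^{(j)}(x_k)(d_k^j)/j!$, and hence for each of its coefficients. Divide the $j$th coefficient by $r_k^j$ and let $k\to\infty$. □

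For smooth convex functions, Theorem 3.1 thus recovers the condition of finite line type that is familiar from harmonic analysis [1].

## 4. Generalized Hessians and stable Hölder minimizers

Throughout this section, $f$ is proper, lower semicontinuous, and prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$. Local minimality is no longer assumed. Put
$$\Gamma_\delta:=\operatorname{gph}\partial f\cap B((\bar x,0),\delta).$$
We shall use the following property, which is a form of Rockafellar's variational convexity [15]:

(V) There is $\rho>0$ such that $\bar x\in S_\rho(0)$ and the graph of $\partial f$ coincides near $(\bar x,0)$ with the graph of $T:=(\partial g^*)^{-1}$.

The connection between variational convexity and Moreau envelopes is known [9]. We include the short argument that we need.

**Lemma 4.1.** *Let $\pi$ be as in Lemma 2.3. Property (V) holds if $\lambda_f(\pi^{-1}(y))\ge0$ for almost all $y$ near $\bar x$. It also holds if $\bar x$ is a stable $q$-order sharp minimizer.*

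**Proof.** In the first case, apply Lemma 2.4 with $F=\nabla e$ and parameter $\mu$. A negative eigenvalue of $\nabla^2e(y)$ would give $\lambda_f(\pi^{-1}(y))<0$. So $\nabla^2e\succeq0$ almost everywhere near $\bar x$, and $e$ is convex on $B(\bar x,2\rho)$ for some $\rho\in(0,1)$. For $(x,v)\in\operatorname{gph}\partial f$ close to $(\bar x,0)$ and $z\in B[\bar x,\rho]$,
$$f(z)+\tfrac\mu2\|v\|^2\ge e(z+\mu v)\ge e(x+\mu v)+\langle v,z-x\rangle=f(x)+\tfrac\mu2\|v\|^2+\langle v,z-x\rangle.$$
Thus $x\in S_\rho(v)$, and $\operatorname{gph}\partial f\subset\operatorname{gph}T$ locally. The reverse inclusion holds locally because $\pi$ is injective on the monotone set $\operatorname{gph}T$ and maps each $\Gamma_\delta$ onto a neighborhood of $\bar x$.

In the second case, take $\rho$ with $S_\rho(0)=\{\bar x\}$. By Lemma 2.2, the points of $\operatorname{gph}T$ near $(\bar x,0)$ have the form $(M(u),u)$. They belong to $\operatorname{gph}\partial f$ by Fermat's rule. The reverse inclusion follows from (2.3) with $\gamma=\mu$ and the injectivity of $\pi$ in Lemma 2.3. □

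Under (V), the operator $T$ is the subdifferential of the convex function $g^{**}$. By the theorems of Minty and Moreau, the formula
$$Q_\gamma(x+\gamma v):=\gamma v,\qquad(x,v)\in\operatorname{gph}T,$$
defines the gradient of a convex function on $\mathbb R^n$, and both $Q_\gamma$ and $\mathrm{id}-Q_\gamma$ are 1-Lipschitz. Almost everywhere, $DQ_\gamma$ is symmetric with eigenvalues in $[0,1]$. Consequently,
$$DQ_\gamma\succeq(\det DQ_\gamma)\,I.\tag{4.1}$$

**Lemma 4.2.** *Assume (V), and suppose that there are $c,\delta>0$ such that*
$$\int_{B(x+\gamma v,\,r/2)}\det DQ_\gamma\ge cr^n\quad\forall(x,v)\in\Gamma_\delta,\ \forall r\in(0,\delta).\tag{4.2}$$
*Then $\bar x$ is a tilt-stable $p$-order minimizer of $f$.*

**Proof.** Shrink $\delta<1$ so that the two graphs in (V) agree in $B((\bar x,0),\delta)$. By (4.1) and (4.2), the averaged mapping $Q_\gamma^r$ satisfies
$$DQ_\gamma^r(x+\gamma v)\succeq c_1I\quad\forall(x,v)\in\Gamma_\delta,\ \forall r\in(0,\delta),$$
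where $c_1:=\frac34\omega(0)c$. Put $R:=4/c_1$. Let $(x,v)\in\Gamma_{\delta/2}$, let $0<r<\min\{\delta,\delta/(4R)\}$, and put $y:=x+\gamma v$. Since $Q_\gamma$ and $\mathrm{id}-Q_\gamma$ are 1-Lipschitz and $\gamma\ge1$, every point of $B[y,Rr]$ has the form $x'+\gamma v'$ with $(x',v')\in\Gamma_\delta$. Hence $DQ_\gamma^r\succeq c_1I$ on this ball.

Let $\|h\|=1$ and $t\ge Rr$. Monotonicity of $Q_\gamma$ and the bound $\|Q_\gamma^r-Q_\gamma\|\le r$ give
$$\langle Q_\gamma(y+th)-Q_\gamma(y),h\rangle\ge\langle Q_\gamma(y+Rrh)-Q_\gamma(y),h\rangle\ge c_1Rr-2r>r.$$
So $\|Q_\gamma(y')-Q_\gamma(y)\|\le r$ forces $\|y'-y\|<Rr$. It follows that
$$(x',v')\in\operatorname{gph}T,\ \ \|v'-v\|\le r^{q-1}\ \Longrightarrow\ \|x'-x\|\le Rr.\tag{4.3}$$

First apply (4.3) with $(x,v)=(\bar x,0)$. It shows that every point of $\operatorname{gph}T$ with a sufficiently small second component lies in $\Gamma_{\delta/2}$. Applying (4.3) at these points, we see that $\partial g^*$ is single-valued and $p$-Hölder near $0$. Since $\emptyset\ne S_\rho(v)\subset\partial g^*(v)$, this proves (1.3). □

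Our first criterion says that, once the generalized Hessians are positive semidefinite, it is enough to control a fixed proportion of the tilts, however small that proportion is.

**Theorem 4.1.** *Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$, and let $q\ge2$. Then $\bar x$ is a stable $q$-order (weak) sharp minimizer of $f$ if and only if there are $c,\delta>0$ such that, for all $(x,v)\in\Gamma_\delta$ and $r\in(0,\delta)$,*
$$\lambda_f(x,v)\ge0\quad\text{and}\quad\operatorname{vol}\big(\partial f(B(x,r))\cap B(v,r^{q-1})\big)\ge c\,r^{n(q-1)}.\tag{4.4}$$
*In this case (V) holds, and so does (4.2) with suitable constants.*

**Proof.** Denote the set in (4.4) by $E(x,v,r)$. Suppose that $\bar x$ is stable. Then (V) holds by Lemma 4.1. Coderivatives of maximal monotone operators are positive semidefinite [14, Theorem 2.1], so $\lambda_f\ge0$ near $(\bar x,0)$. Take $L\ge1$ in Lemma 2.2. For $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$ and small $r$, the set $E(x,v,r)$ contains $B(v,(r/L)^{q-1})$. This gives (4.4).

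Conversely, assume (4.4). Then (V) holds by Lemma 4.1. If $\|x'-x\|<r/4$ and $\|v'-v\|<(r/4)^{q-1}$, then $x'+\gamma v'\in B(x+\gamma v,r/2)$. After shrinking $\delta$, we therefore have
$$\gamma E(x,v,r/4)\subset Q_\gamma\big(B(x+\gamma v,r/2)\big).$$
The left side has volume at least $c\,4^{-n(q-1)}r^n$. The area formula gives (4.2), and Lemmas 4.2 and 2.1 complete the proof. □

For definable functions, a single point in each box can replace both conditions in (4.4).

**Theorem 4.2.** *Let $f$ be definable, and prox-regular and subdifferentially continuous at $\bar x$ for $0\in\partial f(\bar x)$. Let $q\ge2$, and let $Z\subset\operatorname{gph}\partial f$ be any definable set of dimension less than $n$, possibly empty. Then the following statements are equivalent:*

(i) *There are $c,\delta>0$ such that, for every $(x,v)\in\Gamma_\delta$ and every $r\in(0,\delta)$, some $(x',v')\in\operatorname{gph}\partial f\setminus Z$ satisfies*
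$$\|x'-x\|<r,\qquad\|v'-v\|<r^{q-1},\qquad\lambda_f(x',v')\ge c\,r^{q-2}.\tag{4.5}$$

(ii) *$\bar x$ is a stable $q$-order (weak) sharp minimizer of $f$.*

(iii) *$\bar x$ is a tilt-stable $\frac1{q-1}$-order minimizer of $f$.*

**Proof.** Statements (ii) and (iii) are equivalent by Lemma 2.1.

(ii)⇒(i). By Theorem 4.1, (V) and (4.2) hold. Take $(x,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$ and a small $r>0$. By (4.2), $\det DQ_\gamma\ge\beta$ on a subset of $B(x+\gamma v,r/2)$ of positive measure, where $\beta>0$ is independent of $x$, $v$ and $r$. On this ball $Q_\gamma$ is definable, so it is $C^1$ near almost every point. The image of $Z$ under $(x',v')\mapsto x'+\gamma v'$ is null.

We can therefore choose $(x',v')\in\operatorname{gph}\partial f\setminus Z$ such that $y':=x'+\gamma v'$ lies in the ball, $Q_\gamma$ is $C^1$ near $y'$, and $A:=DQ_\gamma(y')\succeq\beta I$. The first two inequalities in (4.5) hold because $\mathrm{id}-Q_\gamma$ and $Q_\gamma$ are 1-Lipschitz. By Lemma 2.4, each pair $(w,z)$ in the graph of $\partial^2f(x',v')$ has the form $w=(I-A)h$, $z=Ah/\gamma$. Since $\beta I\preceq A\preceq I$,
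$$\langle z,w\rangle\ge\frac\beta\gamma\|w\|^2=\beta r^{q-2}\|w\|^2.$$

(i)⇒(iii). The graph of $\partial f$ and the function $\lambda_f$ are definable, since they are given by first-order formulas in $f$. By (i), the set where $\lambda_f>0$ is dense in $\Gamma_\delta$. The corresponding set of points $\pi(x,v)$ is definable and dense near $\bar x$, so it has full measure there. Lemma 4.1 gives (V). Shrink $\delta<1$ so that the graphs of $\partial f$ and $T$ agree in $B((\bar x,0),2\delta)$.

Consider the definable family
$$G(t,a):=\{x'+tv':(x',v')\in\Gamma_{2\delta},\ \lambda_f(x',v')\ge a\},\qquad t,a>0.$$
Let $\varepsilon$ be given by Lemma 2.5 and put $\eta:=\varepsilon/(4\sqrt n)$. Fix $(x,v)\in\Gamma_{\delta/2}$ and $r\in(0,\delta/4)$. Let $C$ be a closed cube with center $x+\gamma v$ and side $s:=r/(2\sqrt n)$. Then $C\subset B(x+\gamma v,r/2)$.

Each $y''\in C$ has the form $x''+\gamma v''$ with $(x'',v'')\in\Gamma_\delta$. Apply (i) at $(x'',v'')$ with radius $\eta r$. Writing $a:=c(\eta r)^{q-2}$, we obtain
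$$d(y'',G(\gamma,a))\le\eta r+\gamma(\eta r)^{q-1}\le2\eta r=\varepsilon s.$$
By Lemma 2.5, $G(\gamma,a)$ occupies at least half of $C$.

At almost every point of $G(\gamma,a)$, Lemma 2.4 applies with $F=Q_\gamma/\gamma$. It shows that each eigenvalue $\alpha<1$ of $DQ_\gamma$ at that point satisfies $\alpha/(\gamma(1-\alpha))\ge a$. Hence all the eigenvalues are at least
$$\beta:=\frac{\gamma a}{1+\gamma a}=\frac{c\eta^{q-2}}{1+c\eta^{q-2}},$$
a number independent of $x$, $v$ and $r$. Thus $\int_C\det DQ_\gamma\ge\beta^ns^n/2$. This gives (4.2), and Lemma 4.2 yields (iii). □

Since $Z$ is arbitrary, the generalized Hessian needs to be computed only at generic points of the graph. In nonlinear programming, this leads to a Hölder version of the strong second-order sufficient condition.

**Corollary 4.1.** *Let $f$ be the sum of a real-analytic objective and the indicator function of a set given by finitely many real-analytic equations and inequalities. Let $\bar x$ be a KKT point at which the gradients of the active constraints are linearly independent, and let $q\ge2$. Then $\bar x$ is a stable $q$-order sharp minimizer of $f$ if and only if there are $c,\delta>0$ with the following property.*

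*For all $(x,v)\in\Gamma_\delta$ and $r\in(0,\delta)$, there are $v'\in B(v,r^{q-1})$ and a strictly complementary KKT point $x'\in B(x,r)$ of the problem tilted by $v'$ at which the Hessian of the Lagrangian is at least $cr^{q-2}I$ on the tangent space of the active constraints.*

**Proof.** After restriction to a small closed ball around $\bar x$, the function $f$ is globally subanalytic. It is strongly amenable at $\bar x$, and hence prox-regular and subdifferentially continuous there [16, Proposition 13.32]. Near $(\bar x,0)$, the graph of $\partial f$ consists of the KKT pairs of the tilted problems, and the multipliers are unique. The pairs that violate strict complementarity form a definable set $Z$ of dimension less than $n$.

At any other pair, let $H$ be the Hessian of the Lagrangian and let $V$ be the tangent space of the active constraints. The graph is locally a smooth manifold with tangent space $\{(w,z):w\in V,\ z-Hw\in V^\perp\}$. Thus $\partial^2f(x',v')(w)$ equals $Hw+V^\perp$ for $w\in V$ and is empty otherwise. Now apply Theorem 4.2. □

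We end with three examples. The first two concern the hypotheses of Theorem 4.2, and the third explains why a scale parameter was introduced.

**Example 4.1** (definability cannot be dropped). Let $U\subset\mathbb R$ be open and dense, with $\operatorname{vol}(U\cap[-t,t])\le e^{-1/t}$ for all $t>0$. For instance, enumerate the nonzero rationals $a_1,a_2,\dots$ and take the union of the intervals centered at $a_j$ of length $\min\{|a_j|,2^{-j}e^{-2/|a_j|}\}$. Define $f$ by $f(0)=f'(0)=0$ and $f''=\mathbf 1_U$ almost everywhere.

Then $f$ is convex and $C^{1,1}$, and $\lambda_f=1$ on a dense subset of $\operatorname{gph}\partial f$. So (4.5) can be satisfied for every $q\ge2$. However, $f(t)\le te^{-1/t}$ for $t>0$, so $0$ is not a sharp minimizer of any order.

**Example 4.2** (the restriction on $v'$ cannot be dropped). The polynomial $f(x_1,x_2)=x_1^2(1+x_2^2)$, which is modeled on Pogorelov's example, is convex near $0$. We have $\det\nabla^2f=4x_1^2(1-3x_2^2)$, and near $0$ the least eigenvalue of $\nabla^2f$ is at least $x_1^2$. Every small ball of radius $r$ near $0$ therefore contains a point at which this eigenvalue is at least $r^2/4$.

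Thus the first and third inequalities in (4.5) can be satisfied with $q=4$. Nevertheless the minimizers of $f$ form a line, so $0$ is not a stable minimizer of any order.

**Example 4.3** (weighted limits of Hessians cannot characterize stability). Let $q>2$, let $\sigma_1(t):=|\sin t|^{q-2}$, and let $m\in(0,1)$ be its mean value. Let $\sigma_2$ be a continuous function with the same period and mean, with range $[0,1]$, which vanishes on an interval. Define convex $C^2$ functions $f_1,f_2$ on $\mathbb R$ by
$$f_i(0)=f_i'(0)=0,\qquad f_i''(x)=|x|^{q-2}\sigma_i(1/|x|)\quad(x\neq0).$$
Both are even, and as $x\downarrow0$,
$$f_i'(x)\sim\frac{m\,x^{q-1}}{q-1},\qquad f_i(x)\sim\frac{m\,x^q}{q(q-1)}.$$

Let $\{i,j\}=\{1,2\}$ and let $x>0$ be small. As $1/x'$ runs over one period ending at $1/x$, the function $f_j''(x')$ takes the value $0$ and a value at least $x^{q-2}$. So $f_j''(x')=f_i''(x)$ for some such $x'$, and $x'/x\to1$ as $x\downarrow0$. Consequently, for all real $\alpha,\beta,\theta$, the two weighted Hessians
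$$|x|^\alpha\,|f_i'(x)|^\beta\,f_i(x)^\theta\,f_i''(x),\qquad i=1,2,$$
have the same cluster points as $x\to0$.

The function $f_2$ is affine on intervals accumulating at $0$, so $0$ is not a stable minimizer of $f_2$ of any order. To treat $f_1$, let $0\le a<b\le1$ and $\ell:=(b-a)/2$. The integral of $\sigma_1$ over any interval of length $\tau$ is at least a positive constant times $\min\{\tau,\tau^{q-1}\}$. Substituting $t=1/x$ on $[b-\ell,b]$, we obtain a constant $c>0$ such that
$$f_1'(b)-f_1'(a)\ge c\,b^q\min\Big\{\frac{\ell}{b^2},\Big(\frac{\ell}{b^2}\Big)^{q-1}\Big\}\ge c\,\ell^{q-1}.$$
Since $f_1'$ is odd, its inverse is $p$-Hölder near $0$. Hence $0$ is a stable $q$-order sharp minimizer of $f_1$. By Theorem 3.1, $\partial^{[q]}f_1(0)$ is positive definite, whereas $\partial^{[q]}f_2(0)$ is singular.
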